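\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mper}{mper}
\newcommand{\E}{\mathbb E}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\title{Inverses of Sparse Gaussian Matrices via Random Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian matrix with prescribed zeros is cheap to store and to apply, but most of its uses require a bound on the norm of its inverse. Pan, Luan, Svadlenka, and Zhao stated such a bound for all zero patterns and applied it to low rank approximation. That bound fails already for bidiagonal matrices, and the known general criteria for a fixed pattern to be well-conditioned require many nonzero entries in every row.

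For complex Gaussian matrices with {\em arbitrary variances} we reduce the problem to combinatorics by an exact identity. The squared moduli of the solution of a Gaussian linear system have the same joint law as the ratios in Cramer's rule with every determinant replaced by the optimal value of a {\em random assignment problem}. This determines the expected norm of the inverse within a factor of $n$, for every zero pattern.

We deduce that the inverse has polynomial norm whenever the variances form a doubly stochastic matrix with a spectral gap, however sparse. On sufficiently good expanders, including those of {\em bounded degree}, the norm is at most $n^{1+\epsilon}$ with high probability, versus order $n$ for the dense matrix. For a general pattern we bound the worst case norm from both sides by means of one parameter, its {\em depth}, defined by augmenting paths. The depth is also the exact exponent of $1/\sigma$ in the smoothed norm of the inverse of a real matrix under zero-preserving perturbations of size $\sigma$.
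\end{abstract}

\section{Introduction}\label{sintro}

\subsection{Sparse Gaussian matrices, their inverses, hard inputs, and our goal}

Let $S=(s_{ij})$ be a nonnegative $n\times n$ matrix, and let $W$ have independent centered Gaussian entries with variances $s_{ij}$. We call $S$ the {\em profile} of $W$ and call the support of $S$ its {\em pattern}. How large is the spectral norm $||W^{-1}||$?

For $s_{ij}=1/n$ it has order $n$ \cite{E88}. The paper \cite{PLSZ17} needs a sparse counterpart of this fact, in order to bound the nucleus of a CUR approximation of a product of sparse Gaussian factors. Its Appendix A.3 asserts that
$${\rm Probability}\{||W^{-1}||\ge 1/x\}\le \sqrt{2n/\pi}~x$$
for unit variances on any pattern of full rank. The argument treats the least singular vector of $W$ as independent of $W$, and the assertion is false.

\begin{example}\label{exbd}
Let $W$ be lower bidiagonal, with real or complex entries of unit variance. Then
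$$\log|(W^{-1})_{n1}|=-\log|w_{11}|+\sum_{i=2}^n(\log|w_{i,i-1}|-\log|w_{ii}|).$$
By the Central Limit Theorem, $||W^{-1}||\ge \exp(\sqrt n)$ with a probability bounded away from 0. For triangular Gaussian matrices the norm is even exponential in $n$ \cite{VT98}.
\end{example}

Thus the answer depends on the pattern, and our goal is to find out how. The difficulty is that $(W^{-1})_{ji}$ is a ratio of two sums of exponentially many dependent terms that cancel one another. We show that for complex Gaussian entries the cancellation can be accounted for exactly. Except in Section \ref{sreal}, our Gaussian variables are complex.

\subsection{Random assignment and our first main result}

For a nonnegative square matrix $T=(t_{ij})$ define its {\em max-permanent}
$$\mper T:=\max_{\pi}\prod_i t_{i,\pi(i)},$$
where the maximum is over all permutations. Computing it is the classical assignment problem. Let $t_{ij}:=s_{ij}/\xi_{ij}$ for independent exponential variables $\xi_{ij}$ of mean 1.

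Our {\bf first main result} (Theorem \ref{thmain}) states that {\em for an $n\times(n+1)$ profile of full structural rank, the ratios of the squared moduli of the maximal minors of $W$ have the same joint law as the ratios of the corresponding max-permanents of $T$.} In particular every column of $W^{-1}$ is described by an assignment problem, and we obtain $\E||W^{-1}||$ within a factor of $n$ (Corollary \ref{coinv}).

Notice that $|w_{ij}|^2$ has the law of $s_{ij}\xi_{ij}$, whereas we {\em divide} by $\xi_{ij}$. The identity does not say that one term dominates a determinant, and it holds equally for dense matrices.

\subsection{Expanders of any degree and our second main result}

Suppose that $S$ is doubly stochastic and that its second largest singular value is at most a constant $\lambda<1$. Our {\bf second main result} (Theorem \ref{thgap}) is the bound
$$\E||W^{-1}||^{\alpha}\le C(\lambda,\alpha)\,n,$$
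{\em where one can always take $\alpha=(1-\lambda)/20$, and can take any fixed $\alpha<1$ if $\lambda$ is small enough.} We assume nothing else about the number or the sizes of the nonzero variances.

Hence for every $\epsilon>0$ and sufficiently small $\lambda$ we have $||W^{-1}||\le n^{1+\epsilon}$ with probability tending to 1. The dense case shows that the exponent 1 cannot be decreased. The bound covers, e.g., every bipartite Ramanujan graph of a sufficiently large constant degree, and so $O(n)$ entries in fixed positions are enough.

\subsection{The depth of a pattern and our third main result}

View a pattern $P$ as a bipartite graph. Its {\em depth} $h$ is the least integer such that every matching with $n-1$ edges can be turned into a perfect matching by bringing in at most $h$ new edges. Our {\bf third main result} is that {\em the depth governs the worst case conditioning of the pattern}, in two senses.

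(i) Let $P$ have at most $\Delta$ entries in every row and column, and let the standard deviations on $P$ lie in $[\sigma,1]$. Then $\E||W^{-1}||\le 4n(2\Delta^2/\sigma)^h$. For $\sigma\le 1/(4\Delta)$ some choice of them gives $\E||W^{-1}||\ge(2\Delta\sigma)^{-h}$ (Theorem \ref{thdepth}). Thus for such constants $\Delta$ and $\sigma$ the expected norm is polynomial for all choices if and only if $h=O(\log n)$.

(ii) Take a real matrix supported on $P$, with entries in $[-1,1]$, and add real Gaussian noise of size $\sigma\le 1/(4n)$ in the positions of $P$. For the worst such matrix the median of the logarithm of the norm of the inverse is $h\,(\log(1/\sigma)+O(\log n))$ (Theorem \ref{threal}).

\subsection{Related works}

Sankar, Spielman, and Teng \cite{SST06} proved polynomial bounds for zero-preserving perturbations of symmetric matrices whose diagonal is also perturbed. They showed by an example that the bounds fail without symmetry. Cheung and Cucker \cite{CC09}, \cite{CC15} bounded {\em componentwise} condition numbers for all patterns. These numbers do not bound $||W^{-1}||$, but we use their estimate for logarithmic derivatives in Section \ref{sreal}.

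Polynomial bounds on $||W^{-1}||$ for fixed patterns were obtained by Rudelson and Zeitouni \cite{RZ16} and Cook \cite{C18} under connectivity assumptions with degrees proportional to $n$. The paper \cite{RSZ16} treats skew-symmetric matrices on strong expanders of polynomially large degree. The bounds of \cite{JJLO21} and \cite{T23} for shifted matrices with sparser profiles are not polynomial. Much more is known where the pattern is itself random (see \cite{BR17}, \cite{LLY26}, \cite{SSZ24}). Matchings and block triangular forms govern the singularity of limiting spectral densities at 0 in \cite{KR21} and \cite{HYLA26}. Many of these works allow real entries, nonzero means, or other distributions, which our first two results do not. To our knowledge no polynomial bound was known for general fixed expanders of bounded degree.

Each side of our identity rests on known tools. Lemma \ref{legauss} is an instance of the Kac--Rice formula for Gaussian systems (cf. \cite{EK95}, \cite{MR04}). Lemma \ref{letree} is the tropical Cramer rule with its linkage tree \cite{SZ93}, \cite{RST05}. Max-plus algebra has served as a heuristic for the sizes of the entries in sparse matrix computations \cite{HT17}. As far as we know, the equality of the two laws is new. We also use short augmenting paths in expanders as in \cite{JV96}, fractional moments in the spirit of \cite{AM93}, and the lack of memory of exponential variables, which is basic in the study of random assignment \cite{W09}.

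\subsection{Organization of the paper}

PART I consists of Sections \ref{sdef}--\ref{sinv}. It contains definitions, the identity, and its consequences for inverses and determinants.

PART II consists of Sections \ref{sgap}--\ref{sreal}. There we prove the norm bounds in terms of the spectral gap and the depth.

PART III consists of Sections \ref{sext} and \ref{ssum}. It covers rectangular matrices, CUR approximation, and open questions.

\bigskip
\noindent{\bf \Large PART I. DEFINITIONS AND THE EXACT LAW}

\section{Basic Definitions and Properties}\label{sdef}

\subsection{Random variables and matrices}

A {\em Gaussian} variable $g$ has density $\pi^{-1}\exp(-|g|^2)$ on $\mathbb C$. An {\em exponential} variable $\xi$ has mean 1 unless we specify its rate. We write $\eqd$ for equality in law. Recall that $|g|^2\eqd\xi$ and that $\E\,\xi^a=\Gamma(1+a)$ for $a>-1$. In particular
\begin{equation}\label{eqhalf}
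\E\,\xi^{1/2}=\sqrt\pi/2,\qquad \E\,\xi^{-1/2}=\sqrt\pi.
\end{equation}

We use Chebyshev's inequality for oppositely ordered functions. If $f_1\ge0$ is nondecreasing, $f_2\ge0$ is nonincreasing, and $X$ is a real random variable, then
\begin{equation}\label{eqcheb}
\E\big(f_1(X)f_2(X)\big)\le \E f_1(X)~\E f_2(X).
\end{equation}

\begin{definition}
A {\em profile} is a nonnegative matrix $S=(s_{ij})$, not necessarily square. Its {\em Gaussian matrix} $W$ and its {\em weight matrix} $T$ have the entries
$$w_{ij}:=\sqrt{s_{ij}}\,g_{ij},\qquad t_{ij}:=s_{ij}/\xi_{ij},$$
for independent Gaussian $g_{ij}$ and independent exponential $\xi_{ij}$. A square profile, or its pattern, is {\em admissible} if the pattern contains a perfect matching.
\end{definition}

For an admissible profile, $\det W\ne0$ and $\mper T>0$ with probability 1. The max-permanent of the empty matrix is 1. The symbol $||\cdot||$ denotes the Euclidean and spectral norms, and ${\bf e}_j$ is the $j$th coordinate vector.

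\subsection{Matchings and depth}

Let $P$ be an admissible $n\times n$ pattern. A matching $\nu\subseteq P$ with $n-1$ edges misses one row $i$ and one column $j$. An {\em augmenting path} for $\nu$ is a simple path in $P$ from $i$ to $j$ whose edges are alternately outside $\nu$ ({\em new} edges) and in $\nu$ ({\em old} edges). If it has $k$ new edges, then it has $k-1$ old ones, and exchanging them turns $\nu$ into a perfect matching. The symmetric difference of $\nu$ and any perfect matching contains such a path.

\begin{definition}
Let $h(\nu)$ be the least number of new edges in an augmenting path for $\nu$. The {\em depth} of $P$ is $h(P):=\max_\nu h(\nu)$, where the maximum is over all matchings with $n-1$ edges.
\end{definition}

\begin{example}
The diagonal and the full patterns have depth 1. The lower bidiagonal and triangular patterns have depth $n$: let $\nu$ be the subdiagonal.

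Next suppose that every set of $k$ rows has at least $k+c\min\{k,n-k\}$ neighbors, where $0<c\le1$. Run a breadth-first search for an augmenting path from the row $i$. Until the column $j$ is reached, each round increases the number $k$ of reached rows by at least $1+c\min\{k,n-k\}$. Hence $h(P)=O(c^{-1}\log n)$ (cf. \cite{JV96}).
\end{example}

\section{Gaussian Linear Systems and Random Assignment}\label{slaw}

In this section $S$ is an $n\times(n+1)$ profile with columns $0,1,\dots,n$. The superscript $(j)$ means that the column $j$ has been deleted.

\begin{theorem}\label{thmain}
If $S^{(0)}$ is admissible, then
\begin{equation}\label{eqmain}
\Big(\frac{|\det W^{(j)}|^2}{|\det W^{(0)}|^2}\Big)_{j=1}^n~\eqd~
\Big(\frac{\mper T^{(j)}}{\mper T^{(0)}}\Big)_{j=1}^n .
\end{equation}
\end{theorem}

By Cramer's rule the left-hand side is $(|x_j|^2)_{j=1}^n$, where $W{\bf x}={\bf 0}$ and $x_0=1$.

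In the next two subsections we assume that all $s_{ij}$ are positive and compute the densities of both sides. A {\em row-labeled tree} $\mathcal T$ assigns to every row $i$ an unordered pair $\{a_i,b_i\}$ of distinct columns, so that the $n$ pairs form a spanning tree on $\{0,\dots,n\}$. For $\theta\in\mathbb R^n$ write $\theta_0:=0$ and
$$z_j:=\exp(\theta_j),\qquad v_i:=\sum_{j=0}^n s_{ij}z_j,\qquad p_i(j):=\frac{s_{ij}z_j}{v_i},$$
$$\rho(\theta):=\sum_{\mathcal T}\prod_{i=1}^n p_i(a_i)\,p_i(b_i).$$
Recall that an $n\times n$ matrix with the rows ${\bf e}_{a_i}-{\bf e}_{b_i}$, restricted to the coordinates $1,\dots,n$, has determinant $\pm1$ if the pairs form a spanning tree and determinant 0 otherwise.

\subsection{The law of a Gaussian null vector}

\begin{lemma}\label{legauss}
The vector $(\log|x_j|^2)_{j=1}^n$ has density $\rho$. In particular $\int\rho(\theta)\,d\theta=1$.
\end{lemma}

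\begin{proof}
Let ${\bf w}$ be the column 0 of $W$, let $f$ be its density, and write ${\bf x}':=(x_j)_{j=1}^n$. Given $W^{(0)}$, the solution of $W^{(0)}{\bf x}'=-{\bf w}$ has density $|\det W^{(0)}|^2f(-W^{(0)}{\bf x}')$ on $\mathbb C^n$.

Now regard ${\bf x}$ as a fixed point with nonzero coordinates, and write $z_j=|x_j|^2$. The coordinates of $W{\bf x}$ are independent and have variances $v_i$, and so $W{\bf x}$ has density $\prod_i(\pi v_i)^{-1}$ at ${\bf 0}$. Average over $W^{(0)}$ and apply Bayes' formula. This gives the unconditional density
\begin{equation}\label{eqkr}
\prod_{i=1}^n(\pi v_i)^{-1}~\E\big(|\det W^{(0)}|^2~\big|~W{\bf x}={\bf 0}\big).
\end{equation}

Write $y_{ij}:=w_{ij}x_j/\sqrt{v_i}$. These variables are independent and have variances $p_i(j)$. The condition $W{\bf x}={\bf 0}$ says that every row of $Y=(y_{ij})$ has sum 0. Under this condition the rows remain independent, and the $i$th row has covariance matrix
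$$L_i=\diag(p_i)-p_ip_i^T=\sum_{a<b}p_i(a)p_i(b)\,({\bf e}_a-{\bf e}_b)({\bf e}_a-{\bf e}_b)^T .$$

The function $|\det Y^{(0)}|^2$ is a Hermitian form in each row. Hence its conditional expectation is linear in each $L_i$. Expand all the $L_i$ as above. A choice of the pairs contributes $\prod_ip_i(a_i)p_i(b_i)$ if it is a tree and contributes 0 otherwise. So the conditional expectation equals $\rho(\theta)$.

Since $|\det W^{(0)}|^2=|\det Y^{(0)}|^2\prod_iv_i/\prod_{j\ge1}z_j$, density (\ref{eqkr}) equals $\rho(\theta)\prod_{j\ge1}(\pi z_j)^{-1}$. Integration over the argument of $x_j$ turns the area element into $\pi z_j\,d\theta_j$, and the lemma follows.
\end{proof}

\subsection{The law of the ratios of max-permanents}

Write $\tau_{ij}:=1/t_{ij}$. These are independent exponential variables with rates $s_{ij}$. A row-labeled tree defines unique positive numbers $z_0=1,z_1,\dots,z_n$ and $m_1,\dots,m_n$ such that
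\begin{equation}\label{eqtight}
z_{a_i}/\tau_{i,a_i}=z_{b_i}/\tau_{i,b_i}=m_i\quad{\rm for~all}~i.
\end{equation}
Call the tree {\em tight} if $z_j/\tau_{ij}<m_i$ for all $i$ and all $j\notin\{a_i,b_i\}$.

\begin{lemma}\label{letree}
For a tight tree, $z_j=\mper T^{(j)}/\mper T^{(0)}$ for all $j$. At most one tree is tight.
\end{lemma}

\begin{proof}
Fix $j$. Every bijection $c$ from the rows to the columns other than $j$ satisfies
$$\prod_i t_{i,c(i)}\le\prod_i\frac{m_i}{z_{c(i)}}=z_j\,\frac{\prod_im_i}{\prod_kz_k}.$$
Root the tree at $j$, and let $c(i)$ be the endpoint of the edge $i$ that is farther from the root. This is such a bijection, and it gives equality. Hence $\mper T^{(j)}/z_j$ does not depend on $j$.

Thus $T$ determines the numbers $z_j$. It then determines $\{a_i,b_i\}$ as the set of the maximizers of $z_j/\tau_{ij}$.
\end{proof}

\begin{lemma}\label{letrop}
With probability 1 there is a tight tree. For this tree the vector $\theta=(\log z_j)_{j=1}^n$ has density $\rho$. Moreover the variables $\eta_i:=v_i/m_i$ are independent of $\theta$, and each has density $\eta\exp(-\eta)$ on $(0,\infty)$.
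\end{lemma}

\begin{proof}
Fix a tree. Equations (\ref{eqtight}) read
$$\log\tau_{i,a_i}=\theta_{a_i}-\log m_i,\qquad \log\tau_{i,b_i}=\theta_{b_i}-\log m_i.$$
This is a linear change of $2n$ variables. Subtracting the second equation from the first for every $i$ shows that its determinant is $\pm1$.

The variable $\log\tau_{ij}$ has density $s_{ij}\tau_{ij}\exp(-s_{ij}\tau_{ij})$. Given the $2n$ variables above, the remaining inequalities $\tau_{ij}>z_j/m_i$ hold independently, with probabilities $\exp(-s_{ij}z_j/m_i)$. Therefore, on the event that the tree is tight, the variables $\theta_j$ and $\log m_i$ have joint density
$$\prod_{i=1}^n\frac{s_{i,a_i}z_{a_i}\,s_{i,b_i}z_{b_i}}{m_i^2}\exp(-v_i/m_i)
=\prod_{i=1}^np_i(a_i)p_i(b_i)\,\eta_i^2\exp(-\eta_i).$$
For a fixed $\theta$ we have $|d\log m_i|=d\eta_i/\eta_i$.

By Lemma \ref{letree} the events for distinct trees are disjoint. Sum over the trees and obtain the density $\rho(\theta)\prod_i\eta_i\exp(-\eta_i)$ in the variables $\theta_j$ and $\eta_i$. Its total mass is 1 by Lemma \ref{legauss}.
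\end{proof}

\subsection{The proof of Theorem \ref{thmain}}

For a positive profile combine Lemmas \ref{legauss}--\ref{letrop}. In the general case add $\epsilon>0$ to every $s_{ij}$, keep the same $g_{ij}$ and $\xi_{ij}$, and let $\epsilon\to0$. Both sides of (\ref{eqmain}) converge with probability 1, because the limits of their denominators are nonzero. \qed

\section{Inverses and Determinants}\label{sinv}

Let $S$ be an admissible $n\times n$ profile. Let $T^{(i,j)}$ be the matrix $T$ without its row $i$ and column $j$. Define a nonnegative matrix $K$ by
$$K_{ji}:=\big(\mper T^{(i,j)}/\mper T\big)^{1/2}.$$

\begin{corollary}\label{coinv}
Let $\xi$ be an exponential variable independent of $W$ and $T$. Then for every $i$,
\begin{equation}\label{eqcol}
\xi^{1/2}\big(|(W^{-1})_{ji}|\big)_{j=1}^n~\eqd~\xi^{-1/2}\big(K_{ji}\big)_{j=1}^n .
\end{equation}
Consequently $\E||W^{-1}{\bf e}_i||=2\,\E||K{\bf e}_i||$ and
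$$\frac2n\,\E||K||\le\E||W^{-1}||\le 2n\,\E||K||.$$
\end{corollary}

\begin{proof}
Append ${\bf e}_i$ to $S$ as the column 0, and take square roots in (\ref{eqmain}). This gives (\ref{eqcol}), and (\ref{eqhalf}) gives the factor 2. Finally, $\max_i||M{\bf e}_i||\le||M||\le\sum_i||M{\bf e}_i||$ for every matrix $M$.
\end{proof}

The next result is not needed later. It expresses the mean logarithm of the complex Gaussian estimator $|\det W|^2$ of the permanent of $S$ \cite{B99} through an assignment problem.

\begin{corollary}\label{codet}
$\E\log|\det W|^2=\E\log\mper T-2\gamma n$, where $\gamma$ is Euler's constant.
\end{corollary}

\begin{proof}
Both expectations are finite. Let $D(S)$ be the first minus the second. Append a column of ones to $S$. Theorem \ref{thmain} shows that $D(S)$ does not change when this column replaces any column of $S$. After $n$ replacements we reach the profile filled with ones. Hence $D$ is constant, and $D(I_n)=2n\,\E\log\xi=-2\gamma n$.
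\end{proof}

\bigskip
\noindent{\bf \Large PART II. NORM BOUNDS}

\section{Profiles with a Spectral Gap}\label{sgap}

\begin{theorem}\label{thgap}
Let $0<\lambda<1$, and let $S$ be an $n\times n$ doubly stochastic profile whose second largest singular value is at most $\lambda$. Suppose that $0<\alpha<1$ and
\begin{equation}\label{eqcond}
\kappa:=(1-\alpha)^{3/(1-\alpha)}~>~\mu:=\frac{8\lambda+\lambda^2}{1+8\lambda}.
\end{equation}
Then $\E||W^{-1}||^\alpha\le Cn$, where $C$ depends only on $\lambda$ and $\alpha$.
\end{theorem}

\begin{remark}
By Markov's inequality, $||W^{-1}||\le(Cn/\delta)^{1/\alpha}$ with a probability at least $1-\delta$. Since $\mu\le9\lambda$, any fixed $\alpha<1$ satisfies (\ref{eqcond}) for small $\lambda$. Since $\mu\le1-\frac29(1-\lambda)$ and $\kappa\ge1-\frac{3\alpha}{1-\alpha}$, the value $\alpha=(1-\lambda)/20$ always satisfies it.
\end{remark}

The plan of the proof is as follows. The tight tree matches every row $i$ to a column whose value $z_j$ is not much less than the average of ${\bf z}$ over that row. So averaging by $S$ can neither greatly increase $\sum_jz_j^\alpha$ nor greatly decrease $\sum_jz_j^{-\alpha}$. On an expander this forces ${\bf z}$ to be spread out.

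\subsection{Preparation}

We may assume that $S$ is positive. Indeed the profiles with the entries $(1-\epsilon)s_{ij}+\epsilon/n$ satisfy the same assumptions, and Fatou's lemma applies as $\epsilon\to0$.

Append the column 0 with $s_{i0}=1/n$ for all $i$, and define $\tau_{ij}$, $z_j$, $m_i$, $v_i$, and $\eta_i$ by the tight tree, as in Section \ref{slaw}. The letters $S$ and $W$ still denote the square matrices. Let $r:=\lceil\lambda n/2\rceil$, and let $q$ be the $r$th largest of $z_1,\dots,z_n$. Write
$$y_j:=z_j/q~~(0\le j\le n),\qquad {\bf y}:=(y_j)_{j=1}^n,\qquad u_i:=(S{\bf y})_i,\qquad M_i:=m_i/q.$$
Below all sums run from 1 to $n$, and powers of vectors are taken entrywise.

A ratio $z_j/z_k$ is bounded by a finite sum of monomials in which every $\tau_{ab}$ has exponent $-1$, $0$, or $1$. Since $\alpha<1$, all moments $\E\,y_j^{\pm\alpha}$ and $\E\,u_i^{\pm\alpha}$ are finite.

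\subsection{Three inequalities from the assignment problem}

\begin{lemma}\label{lemom}
It holds that
\begin{align}
\E\sum_jy_j^{\alpha}&\ge(1-\alpha)^2~\E\sum_iu_i^{\alpha},\label{equp}\\
\E\sum_jy_j^{-\alpha}&\le(1-\alpha)^{-3}~\E\sum_iu_i^{-\alpha},\label{eqlow}\\
\E\,y_0^{-\alpha}&\le(1-\alpha)^{-2}\,n^{-\alpha}~\E\sum_iu_i^{-\alpha}.\label{eqzero}
\end{align}
\end{lemma}

\begin{proof}
Each of the numbers $2^\alpha$, $\Gamma(1-\alpha)$, and $\Gamma(2+\alpha)$ is at most $1/(1-\alpha)$. We have $M_i=v_i/(q\eta_i)\ge u_i/\eta_i$, and $\eta_i$ is independent of $u_i$ by Lemma \ref{letrop}. Hence
\begin{equation}\label{eqM}
\E M_i^\alpha\ge\Gamma(2-\alpha)\,\E u_i^\alpha,\qquad
\E M_i^{-\alpha}\le\Gamma(2+\alpha)\,\E u_i^{-\alpha}.
\end{equation}

Next we study the dependence of $M_i$ on the row $i$. Write $\omega_i:=\min_{0\le k\le n}\tau_{ik}$. This variable is exponential with rate $1+1/n$, and so $\E\,\omega_i^{-\alpha}\le2^\alpha\Gamma(1-\alpha)$. By the lack of memory it is independent of the vector of the differences $d_k:=\tau_{ik}-\omega_i\ge0$. We claim that for almost all values of the variables that are held fixed,

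(a) $M_i$ is nonincreasing in $\tau_{i0}$ when all other $\tau_{ab}$ are fixed, and

(b) $M_i$ is nonincreasing and $\omega_iM_i$ is nondecreasing in $\omega_i$ when the differences $d_k$ and the other rows are fixed.

Since $M_i$ is an order statistic of the ratios $m_i/z_j$, it is enough to prove the claims for each ratio. The formulas $z_j=\mper T^{(j)}/\mper T^{(0)}$ and $m_i=\max_kz_k/\tau_{ik}$ define locally Lipschitz functions of all positive $\tau_{ab}$. So it is enough to check the signs of the derivatives almost everywhere.

At almost every point there is a tight tree, and it stays tight nearby. Delete its edge $i$, and let $a$ be the endpoint of this edge in the component of $j$. Then
$$m_i/z_j=(z_a/z_j)/\tau_{ia},$$
where $z_a/z_j$ is determined by (\ref{eqtight}) through the rows other than $i$. This proves (a). It also proves (b), because $1/(\omega_i+d_a)$ is decreasing and $\omega_i/(\omega_i+d_a)$ is nondecreasing in $\omega_i$.

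By (b) we can apply (\ref{eqcheb}) conditionally, with $X=\omega_i$, and then average. This gives
$$\E M_i^\alpha\le\E(\omega_iM_i)^\alpha~\E\,\omega_i^{-\alpha},\qquad
\E(\omega_iM_i)^{-\alpha}\le\E M_i^{-\alpha}~\E\,\omega_i^{-\alpha}.$$
Combine these bounds with (\ref{eqM}) and $\Gamma(2-\alpha)=(1-\alpha)\Gamma(1-\alpha)$, and obtain
$$\E(\omega_iM_i)^\alpha\ge(1-\alpha)^2\,\E u_i^\alpha,\qquad
\E(\omega_iM_i)^{-\alpha}\le(1-\alpha)^{-3}\,\E u_i^{-\alpha}.$$
Root the tight tree at 0. The resulting bijection $c$ from the rows to the columns $1,\dots,n$ satisfies $y_{c(i)}=\tau_{i,c(i)}M_i\ge\omega_iM_i$. Sum over $i$ and obtain (\ref{equp}) and (\ref{eqlow}).

Finally, some edge $i$ of the tree contains 0, and then $y_0=\tau_{i0}M_i$. Hence $y_0^{-\alpha}\le\sum_i\tau_{i0}^{-\alpha}M_i^{-\alpha}$. Apply (a), (\ref{eqcheb}), (\ref{eqM}), and $\E\,\tau_{i0}^{-\alpha}=n^{-\alpha}\Gamma(1-\alpha)$, and obtain (\ref{eqzero}).
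\end{proof}

\subsection{The proof of Theorem \ref{thgap}}

Write $\beta:=8\lambda/(1+8\lambda)$, so that $\beta\ge\lambda/2$ and $\mu=\lambda^2+(1-\lambda^2)\beta$. Every real vector ${\bf f}$ satisfies
$$||S{\bf f}||^2\le\lambda^2||{\bf f}||^2+(1-\lambda^2)\Big(\sum_jf_j\Big)^2\Big/n,$$
and the same holds for $S^T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqsub}
||S'||^2\le\mu~~\mbox{if $S'$ consists of at most $\beta n$ columns or at most $\beta n$ rows of $S$.}
\end{equation}

{\bf Positive moments.} Write $X:=\E\sum_jy_j^\alpha=\E\sum_i(S{\bf y}^\alpha)_i$. H\"older's inequality in the row $i$ gives
$$(S{\bf y}^\alpha)_i\le u_i^{\alpha/(2-\alpha)}\,(S{\bf y}^{\alpha/2})_i^{(2-2\alpha)/(2-\alpha)}.$$
Apply H\"older's inequality again, now to $\E\sum_i$, and obtain
$$X^{2-\alpha}\le\Big(\E\sum_iu_i^\alpha\Big)\Big(\E||S{\bf y}^{\alpha/2}||^2\Big)^{1-\alpha}.$$
Together with (\ref{equp}) this implies that
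$$\kappa X\le(1-\alpha)^{2/(1-\alpha)}X\le\E||S{\bf y}^{\alpha/2}||^2.$$

At most $r-1\le\beta n$ coordinates of ${\bf y}$ exceed 1. Apply (\ref{eqsub}) to these coordinates and bound the others by 1. This gives $||S{\bf y}^{\alpha/2}||\le\sqrt n+\sqrt\mu\,||{\bf y}^{\alpha/2}||$. Hence $\sqrt{\kappa X}\le\sqrt n+\sqrt{\mu X}$, that is,
\begin{equation}\label{eqX}
X\le n/(\sqrt\kappa-\sqrt\mu)^2.
\end{equation}

{\bf Negative moments.} Write $U:=\E\sum_iu_i^{-\alpha}$. Let ${\bf f}$ be the indicator vector of the $r$ largest coordinates of ${\bf y}$, so that ${\bf y}\ge{\bf f}$, and write $\phi:=r/n\ge\lambda/2$. The $n$ numbers $(S{\bf f})_i$ have mean $\phi$ and variance at most $\lambda^2\phi$. By Cantelli's inequality the set $B:=\{i:(S{\bf f})_i<\phi/2\}$ satisfies
$$\frac{|B|}n\le\frac{\lambda^2\phi}{\lambda^2\phi+\phi^2/4}\le\beta.$$
For $i\notin B$ we have $u_i\ge\lambda/4$. For $i\in B$ use Jensen's inequality $u_i^{-\alpha/2}\le(S{\bf y}^{-\alpha/2})_i$. By (\ref{eqsub}),
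$$\sum_iu_i^{-\alpha}\le\frac{4n}\lambda+\mu\sum_jy_j^{-\alpha}.$$
Take expectations and apply (\ref{eqlow}). Since $(1-\alpha)^3\ge\kappa$, we obtain
\begin{equation}\label{eqU}
U\le\frac{4n}{\lambda(1-\mu/\kappa)}.
\end{equation}

{\bf Return to the Gaussian matrix.} Let ${\bf w}$ be independent of $W$ and have independent Gaussian coordinates of variance $1/n$. By Theorem \ref{thmain}, $||W^{-1}{\bf w}||^2\eqd\sum_jy_j/y_0$. Use the inequality $(\sum_jy_j)^\alpha\le\sum_jy_j^\alpha$, the Cauchy--Schwarz inequality, (\ref{eqzero}), (\ref{eqX}), and (\ref{eqU}), and obtain
$$\E||W^{-1}{\bf w}||^\alpha\le\big(X~\E\,y_0^{-\alpha}\big)^{1/2}\le C'(\lambda,\alpha)\,n^{1-\alpha/2}.$$
On the other hand, project ${\bf w}$ on a top right singular vector of $W^{-1}$. This gives
$$\E||W^{-1}{\bf w}||^\alpha\ge\Gamma(1+\alpha/2)\,n^{-\alpha/2}~\E||W^{-1}||^\alpha,$$
and the theorem follows. \qed

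\section{Arbitrary Patterns: Two-Sided Bounds via the Depth}\label{sdepth}

\begin{theorem}\label{thdepth}
Let $P$ be an admissible $n\times n$ pattern of depth $h$, with at most $\Delta$ entries in every row and column, and let $0<\sigma\le1$.

(i) If $S$ has pattern $P$ and $\sigma^2\le s_{ij}\le1$ on $P$, then
$$\E||W^{-1}||\le4n\,(2\Delta^2/\sigma)^h.$$

(ii) If $\sigma\le1/(4\Delta)$, then for some such $S$ the least singular value of $W$ has expectation at most $(2\Delta\sigma)^h$. In particular $\E||W^{-1}||\ge(2\Delta\sigma)^{-h}$.
\end{theorem}

\begin{proof}
(i) Suppose that $K_{ji}>0$, and let $\nu$ be a matching that attains $\mper T^{(i,j)}$. It has an augmenting path with $k\le h$ new edges. The resulting perfect matching has weight at most $\mper T$, and so
$$K_{ji}\le\prod_{e~{\rm old}}t_e^{1/2}\prod_{e~{\rm new}}t_e^{-1/2}
\le\sigma^{-k}\prod_{e~{\rm old}}\xi_e^{-1/2}\prod_{e~{\rm new}}\xi_e^{1/2}.$$
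Bound $\sum_jK_{ji}$ by the sum of the right-hand sides over all $k\le h$ and all simple paths with $2k-1$ edges that start at the row $i$. For each $k$ there are at most $\Delta^{2k}$ paths. By (\ref{eqhalf}) each contributes $\pi^{-1/2}(\pi/(2\sigma))^k$ to the expectation. Therefore
$$\E||K{\bf e}_i||\le\frac1{\sqrt\pi}\sum_{k=1}^h\Big(\frac{\pi\Delta^2}{2\sigma}\Big)^k
\le\frac{(2\Delta^2/\sigma)^h}{\sqrt\pi\,(1-2/\pi)}\le2\,(2\Delta^2/\sigma)^h.$$
Apply Corollary \ref{coinv} and sum over $i$.

(ii) Fix a matching $\nu$ with $h(\nu)=h$, missing a row $i$ and a column $j$. Let $s_e=1$ on $\nu$ and $s_e=\sigma^2$ on the rest of $P$. Consider a perfect matching that attains $\mper T$. Its symmetric difference with $\nu$ contains an augmenting path for $\nu$, with $k\ge h$ new edges. In the perfect matching replace these new edges by the old ones. We obtain a matching that misses just $i$ and $j$. Hence
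$$K_{ji}^{-1}\le\sigma^k\prod_{e~{\rm old}}\xi_e^{1/2}\prod_{e~{\rm new}}\xi_e^{-1/2}.$$
The fixed matching $\nu$ has at most $\Delta^k$ augmenting paths with $k$ new edges. Sum over all of them and obtain
$$\E K_{ji}^{-1}\le\frac2{\sqrt\pi}\sum_{k\ge h}\Big(\frac{\pi\Delta\sigma}2\Big)^k
\le\frac{2\,(2\Delta\sigma)^h}{\sqrt\pi\,(1-\pi/8)}\le2\,(2\Delta\sigma)^h.$$
By (\ref{eqcol}) and (\ref{eqhalf}), $\E|(W^{-1})_{ji}|^{-1}=\frac12\E K_{ji}^{-1}$. The least singular value of $W$ is at most $|(W^{-1})_{ji}|^{-1}$. The last claim follows from Jensen's inequality.
\end{proof}

\section{Real Matrices and Zero-Preserving Perturbations}\label{sreal}

In this section the entries are real and may have nonzero means, so Theorem \ref{thmain} does not apply. We instead construct a matching directly from the matrix. This costs a power of $n$, rather than of $\Delta$, for each unit of depth.

\begin{theorem}\label{threal}
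Let $P$ be an admissible $n\times n$ pattern of depth $h$. Let $G$ have independent real standard Gaussian entries on $P$ and zeros elsewhere. Let $0<\sigma\le1$ and $0<\delta<1$.

(i) For every real matrix $A$ supported on $P$, with entries in $[-1,1]$, it holds with a probability at least $1-\delta$ that
$$||(A+\sigma G)^{-1}||\le\Big(\frac{144\,n^{12}}{\delta^2\sigma}\Big)^h.$$

(ii) For some such $A$ we have $||(A+\sigma G)^{-1}||\ge\frac12||\sigma G||^{-h}$ whenever $||\sigma G||\le\frac12$. Hence for $\sigma\le1/(4n)$ this norm is at least $\frac12(2n\sigma)^{-h}$ with a probability at least $3/4$.
\end{theorem}

\begin{proof}
(i) Write $M:=A+\sigma G$, $\epsilon:=\delta/(6n^5)$, and $\chi:=\sigma\epsilon^2/(4n^2)$. The claimed bound is $\chi^{-h}$.

Fix $i$ and $j$, and let $N$ be the matrix $M$ without its row $i$ and column $j$. If the corresponding part of $P$ has no perfect matching, then $(M^{-1})_{ji}=0$. Otherwise $N$ is nonsingular with probability 1. Define ${\bf x}$ by $x_j=1$ and $(M{\bf x})_a=0$ for $a\ne i$. Then $(M{\bf x})_i=1/(M^{-1})_{ji}$. For every row $a$ write
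$$u_a:=\max\{|x_b|:(a,b)\in P\}.$$

Let $(a,b)\in P$, $a\ne i$, and $c\ne j$. As a function of $M_{ab}$, the coordinate $x_c$ is a ratio of two affine functions, and its derivative is $-(N^{-1})_{ca}x_b$. Unless $x_c$ vanishes identically, its logarithmic derivative is a sum of at most two terms $\pm1/(M_{ab}-\zeta)$, where $\zeta$ depends only on the other entries (cf. \cite{CC15}). Furthermore ${\rm Probability}\{|M_{ab}-\zeta|<\sigma\epsilon\}\le\epsilon$. So in either case $|(N^{-1})_{ca}x_b|\le2|x_c|/(\sigma\epsilon)$ except with probability $2\epsilon$.

The vector ${\bf x}$ does not depend on the row $i$. Given the other rows, $(M{\bf x})_i$ is Gaussian with standard deviation at least $\sigma u_i$. Also $\E|M_{ab}|\le2$. Take the union bound over all indices, including $i$ and $j$. With a probability at least $1-5n^5\epsilon\ge1-\delta$ all the following inequalities hold:
\begin{equation}\label{eqgood}
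|(N^{-1})_{ca}|\,u_a\le\frac{2|x_c|}{\sigma\epsilon},\qquad
|(M{\bf x})_i|\ge\sigma\epsilon\,u_i,\qquad |M_{ab}|\le\frac1\epsilon .
\end{equation}

Let $F$ keep those entries $(a,b)$ of $N$ for which $|x_b|<\chi u_a$ and have zeros elsewhere. Write $Q:=|N^{-1}|\,|F|$, where the absolute values are entrywise. By (\ref{eqgood}),
$$\sum_{b\ne j}Q_{cb}|x_b|\le n^2\,\frac\chi\epsilon\cdot\frac{2|x_c|}{\sigma\epsilon}=\frac{|x_c|}2 .$$
If $x_c=0$, then the row $c$ of $Q$ vanishes, by (\ref{eqgood}) and because $F_{ab}\ne0$ implies that $u_a>0$. Hence $Q$ has spectral radius at most $1/2$, and so has $N^{-1}F$. Therefore $N-F$ is nonsingular.

A nonzero term of $\det(N-F)$ defines a matching $\nu\subseteq P$ that misses just $i$ and $j$ and satisfies $|x_b|\ge\chi u_a$ for all $(a,b)\in\nu$. Follow its shortest augmenting path, starting from the column $j$. Suppose that the path enters a row $a$ from a column $b$ and leaves it by an old edge $(a,b')$. Then $|x_{b'}|\ge\chi u_a\ge\chi|x_b|$. After at most $h-1$ old edges the path enters the row $i$, and so $u_i\ge\chi^{h-1}$. By (\ref{eqgood}),
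$$||M^{-1}||\le n\max_{i,j}|(M^{-1})_{ji}|\le\frac n{\sigma\epsilon\,\chi^{h-1}}\le\chi^{-h}.$$

(ii) Fix $\nu$ with $h(\nu)=h$, and let $A$ be its indicator matrix. Permute the rows and columns so that
$$A=\begin{pmatrix}I_{n-1}&{\bf 0}\\{\bf 0}^T&0\end{pmatrix},\qquad
\sigma G=\begin{pmatrix}H&{\bf b}\\{\bf c}^T&d\end{pmatrix}.$$
The reciprocal of the last diagonal entry of $(A+\sigma G)^{-1}$ is the Schur complement
$$d-\sum_{k\ge2}{\bf c}^T(-H)^{k-2}{\bf b}.$$
A nonzero product of $k$ entries of $\sigma G$ in this expansion defines a walk. Erasing its loops leaves an augmenting path for $\nu$ with at most $k$ new edges. Hence the terms with fewer than $h$ factors vanish, and the Schur complement has modulus at most $\sum_{k\ge h}||\sigma G||^k\le2||\sigma G||^h$.

Finally $\E||G||^2\le n^2$, and so $||G||\le2n$ with a probability at least $3/4$.
\end{proof}

\bigskip
\noindent{\bf \Large PART III. EXTENSIONS AND SUMMARY}

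\section{Rectangular Matrices and CUR Approximation}\label{sext}

Let $W$ be the Gaussian matrix of a $(q+k)\times q$ profile, $k\ge1$, and suppose that it has rank $q$ with probability 1. Append $k$ columns of ones to the profile, and let $\widehat W$ and $\widehat K$ be the resulting square matrices.

\begin{corollary}
For $1\le j\le q$ the rows of the Moore--Penrose pseudo inverse satisfy
$$\E||{\bf e}_j^TW^+||=\frac{2\,\Gamma(k+1/2)}{\sqrt\pi\,\Gamma(k+1)}~\E||{\bf e}_j^T\widehat K||.$$
\end{corollary}

\begin{proof}
The norm $||{\bf e}_j^TW^+||$ is the reciprocal of the distance from the column $j$ to the span of the other columns, and similarly for $\widehat W^{-1}$. The orthogonal complement of that span for $W$ has dimension $k+1$. The projections of the appended columns span a uniformly random hyperplane in it. Hence the squared distance is multiplied by an independent ${\rm Beta}(1,k)$ variable, whose moment of order $-1/2$ is $\sqrt\pi\,\Gamma(k+1)/\Gamma(k+1/2)$. Now apply Corollary \ref{coinv} to $\widehat W^T$.
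\end{proof}

\begin{remark}
Consider a sparse factor-Gaussian matrix $G\Sigma H$ of \cite{PLSZ17}, with independent complex factors $G$ and $H$ whose nonzero entries have unit variance. An $r\times r$ CUR generator has the form $G_{\mathcal I,:}\Sigma H_{:,\mathcal J}$, and its inverse is the nucleus. Suppose that the patterns of $G_{\mathcal I,:}$ and $H_{:,\mathcal J}$ are admissible, with degrees at most $\Delta$ and depths at most $h$. Then by Theorem \ref{thdepth} the nucleus has expected norm at most $16r^2(2\Delta^2)^{2h}||\Sigma^{-1}||$. For real factors apply Theorem \ref{threal} with $A=0$. Example \ref{exbd} shows that some assumption on the patterns is necessary.
\end{remark}

\section{Summary and Research Directions}\label{ssum}

We proved that the moduli of the solution of a complex Gaussian linear system with any variances are distributed exactly as in a random assignment problem. We then bounded the norm of the inverse by arguments about matchings. The bounds are two-sided in terms of the depth of the pattern, and on good expanders of any degree they have a nearly optimal exponent.

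The following questions remain open.
\begin{enumerate}
\item
Do Theorems \ref{thgap} and \ref{thdepth} hold for real Gaussian entries? Our identity uses the complex Jacobian $|\det|^2$, and for real entries on expanders of bounded degree Theorem \ref{threal} gives only $n^{O(\log n)}$.
\item
Does Theorem \ref{thgap} hold for shifted matrices $W-zI_n$?
\item
The depth describes the worst choice of the variances. For equal variances on a band or a lattice the norm may be much smaller. Corollary \ref{coinv} turns its estimation into a question about optimal assignments with one row and one column removed.
\end{enumerate}

\end{document}
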